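# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF SEQUENTIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f_n(x)$ be Isogai's recursive kernel estimator of a density $f$ with bounded continuous second derivatives, and let $f(x)>0$. Under conditions on the kernel and the bandwidths $h_n$, Isogai proved that $(Nh_N^p)^{1/2}(f_N(x)-f(x))$ is asymptotically normal whenever the random sample size $N=N(t)$, divided by a nonrandom scale tending to infinity, converges in probability to a positive random variable $\theta$. We give a short self-contained proof of this theorem. One application of the strong law of large numbers along a sparse sequence replaces the usual mixing lemmas, conditional estimates and discretization of $\theta$.

*Mathematics Subject Classifications.* Primary 62G07; secondary 62L12, 60F05.

*Key words and phrases.* Recursive kernel estimator, random sample size, asymptotic normality, strong law of large numbers.

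## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent observations from a density $f$ on $R^p$, and that their number $N(t)$, $t>0$, is a positive integer-valued random variable on the same probability space. The dependence of $N(t)$ on the observations is arbitrary. Asymptotic normality of density estimators with a random sample size was studied by Carroll [7], Stute [18] and Isogai [12]. Isogai [13] established it under the condition that $N(t)/\tau(t)$ converges in probability to a positive random variable $\theta$, for some nonrandom $\tau(t)\to\infty$.

The estimators of [12] and [13] are defined as follows. Fix $a\in(0,1]$, a bounded integrable Borel function $K$ on $R^p$, and a nonincreasing sequence of positive numbers $h_n\to0$. With $a_n=a/n$ and $K_n(x,y)=h_n^{-p}K((x-y)/h_n)$, put

$$
f_0(x)=K(x),\qquad f_n(x)=(1-a_n)f_{n-1}(x)+a_nK_n(x,X_n).\tag{1.1}
$$

Equivalently, $f_n(x)=\sum_{j=1}^n a_j\beta_{jn}K_j(x,X_j)+\beta_{0n}K(x)$, where $\beta_{jn}=\prod_{i=j+1}^n(1-a_i)$.

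The difficulty is that $\theta$ may depend on all the observations. For sums of independent identically distributed variables, constant $\theta$ was treated by Anscombe [2], discrete $\theta$ by Rényi [16], and general $\theta$ by Mogyoródi [15] and by Blum, Hanson and Rosenblatt [6], whose method is followed in [13]. General transfer theorems are due to Guiasu [11], Aldous [1] and Berti, Crimaldi, Pratelli and Rigo [4]. Tran [19, Theorem 3.9] recently gave a version for independent summands with different distributions.

To obtain the theorem along these lines, one proves that the fixed-sample limit theorem is mixing, that is, survives conditioning on an event. One then controls the oscillation of the sequence on events determined by $\theta$, and approximates $\theta$ by discrete variables. Mixing and the ordinary, unconditional Anscombe condition do not suffice in general [4, Example 4]. The other known route uses a functional limit theorem, joint convergence with $\theta$, and a random change of time (Billingsley [5, Section 17], Durrett and Resnick [9]).

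The purpose of this note is to prove the theorem of [13] with none of these steps. Along a sparse sequence of values of $t$, the maxima of a test function over the windows $s\tau(t)\le n\le qs\tau(t)$ are essentially independent, so their averages obey the strong law. Almost surely this holds for all rational $s$ and $q$ at once. We may therefore choose the window *after* looking at $\theta(\omega)$, and no conditioning is needed.

The ingredients are classical. The oscillation bound by a maximal inequality goes back to Anscombe [2], and discarding an initial block of summands is the device behind the mixing property used by Rényi [16]. Averaging along the sequence is borrowed from the almost sure central limit theorem; see Schatte [17], Lacey and Philipp [14] and, for subsequences, Atlagh and Weber [3]. Strong laws for mixing events were studied by Fischler [10]. The statement of Lemma 2 below is of a known type. Our contribution is its proof, which we have not found in the literature.

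Section 2 states the theorem, and Section 3 contains the proof.

## 2. Main Result

We keep the labels of [13] for the assumptions.

**Condition K.**

$$
\int K(u)\,du=1,\qquad \int\|u\|^2|K(u)|\,du<\infty,\qquad \int u_iK(u)\,du=0\quad(1\le i\le p).
$$

**Condition H.** As $n\to\infty$,

- (H1) $nh_n^p\uparrow\infty$;
- (H2) $n^{1-2a}h_n^p\to0$;
- (H3) $n^{1-2a}h_n^p\sum_{j=1}^n j^{2(a-1)}h_j^{-p}\to\beta$ for some $\beta>0$;
- (H5) $(n^{1-2a}h_n^p)^{1/2}\sum_{j=1}^n j^{a-1}h_j^2\to0$.

**Condition A.** There are positive numbers $\tau(t)\to\infty$ and a random variable $\theta$ with values in $(0,\infty)$ such that $N(t)/\tau(t)\to\theta$ in probability as $t\to\infty$.

**Theorem** (Isogai [13]). *Let $f$ have bounded continuous second partial derivatives on $R^p$, and let Conditions K, H and A hold. If $f(x)>0$, then*

$$
(N(t)h_{N(t)}^p)^{1/2}\,(f_{N(t)}(x)-f(x))\xrightarrow{L}N(0,\sigma^2(x))\qquad(t\to\infty),
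$$

*where $\sigma^2(x)=a^2\beta f(x)\int K^2(u)\,du$.*

**Remark 1.** In [13] it is also assumed that $\|u\|^p|K(u)|\to0$ and that the bandwidths satisfy two more conditions, (H4) and (H6). We do not use these, so the statement above contains the theorem of [13] in full.

## 3. Proof of Theorem

Write $[b]$ for the integer part of $b$. For independent bounded random variables $U_1,U_2,\dots$ with mean zero, set

$$
W_n=\sum_{j=1}^nU_j,\qquad w_n=(EW_n^2)^{1/2},\qquad Y_n=W_n/w_n,
$$

with $W_0=0$, and $Y_n=0$ if $w_n=0$. The sequence $w_n$ is nondecreasing. Apart from Fatou's lemma and elementary facts on convergence in law, we use three textbook results (see [8]).

- *Lindeberg's theorem.* If $w_n\to\infty$ and $\max_{j\le n}\|U_j\|_\infty=o(w_n)$, then $Y_n\xrightarrow{L}N(0,1)$.
- *Doob's inequality.* $E\max_{n\le j\le m}(W_j-W_n)^2\le4(w_m^2-w_n^2)$.
- *The strong law.* If $R_1,R_2,\dots$ are independent and $|R_k|\le1$, then $r^{-1}\sum_{k=1}^r(R_k-ER_k)\to0$ a.s.

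The first lemma is the usual computation of bias and variance at a fixed sample size (compare [12]). Let $\gamma_1=1$, $\gamma_n=\prod_{j=2}^n(1-a_j)$ for $n\ge2$, and $\sigma=\sigma(x)>0$.

**Lemma 1.** *Under the assumptions of the Theorem, let $U_j=a_j\gamma_j^{-1}\{K_j(x,X_j)-EK_j(x,X_j)\}$. Then*

$$
w_n\to\infty,\qquad Y_n\xrightarrow{L}N(0,1),\qquad \limsup_{n\to\infty}w_{[qn]}/w_n\le q\quad\text{for every }q>1.\tag{3.1}
$$

*Moreover, there are constants $\sigma_n\to\sigma$ and $\varepsilon_n\to0$ such that, for all large $n$,*

$$
(nh_n^p)^{1/2}(f_n(x)-f(x))=\sigma_nY_n+\varepsilon_n.\tag{3.2}
$$

*Proof.* Since $\log(1-a/j)=-a/j+O(j^{-2})$, we have $\gamma_n\sim cn^{-a}$ for some $c>0$. Put $\delta_j=EK_j(x,X_j)-f(x)$. Subtracting $f(x)$ in (1.1), dividing by $\gamma_n$ and summing gives

$$
f_n(x)-f(x)=\gamma_n(W_n+b_n),\qquad b_n=(1-a)(K(x)-f(x))+\sum_{j=1}^na_j\gamma_j^{-1}\delta_j.
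$$

By Taylor's formula, $f(x-hu)=f(x)-h\,u\cdot\nabla f(x)+O(h^2\|u\|^2)$ uniformly in $h$ and $u$. Integrate this against $K$ and against $K^2$. Condition K and the boundedness of $K$ yield

$$
\delta_j=O(h_j^2),\qquad h_j^p\operatorname{Var}K_j(x,X_j)\to f(x)\int K^2(u)\,du.
$$

Let $v_n=n^a(nh_n^p)^{-1/2}$. Conditions (H2), (H3) and (H5) say, respectively, that

$$
v_n\to\infty,\qquad \sum_{j=1}^nj^{2a-2}h_j^{-p}\sim\beta v_n^2,\qquad \sum_{j=1}^nj^{a-1}h_j^2=o(v_n).
$$

As $a_j\gamma_j^{-1}\sim(a/c)j^{a-1}$, it follows that $w_n\sim\sigma v_n/c\to\infty$ and $b_n=o(w_n)$. Thus (3.2) holds with $\sigma_n=(nh_n^p)^{1/2}\gamma_nw_n\to\sigma$ and $\varepsilon_n=\sigma_nb_n/w_n\to0$.

By (H1), $v_{[qn]}/v_n\le q^a\le q$, which gives the last part of (3.1). Again by (H1),

$$
\|U_j\|_\infty=O(j^{a-1}h_j^{-p})=O\big(v_j(jh_j^p)^{-1/2}\big)=o(w_j).
$$

Since $w_n\uparrow\infty$, this implies $\max_{j\le n}\|U_j\|_\infty=o(w_n)$, and Lindeberg's theorem applies. ∎

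The second lemma handles the random index.

**Lemma 2.** *Let $U_1,U_2,\dots$ be independent random variables, each bounded and of mean zero, for which (3.1) holds. If $N(t)$ satisfies Condition A, then $Y_{N(t)}\xrightarrow{L}N(0,1)$ as $t\to\infty$.*

*Proof.* Let $g$ satisfy $|g|\le1$ and $|g(y)-g(z)|\le|y-z|$, and let $\mu$ be its mean under $N(0,1)$. Such functions determine convergence in law, and $-g$ is one of them. So it suffices to prove

$$
L:=\limsup_{t\to\infty}Eg(Y_{N(t)})\le\mu.
$$

*Step 1: one window.* For $q>1$ and large $n$, put $\rho_n=w_{[qn]}/w_n$. If $n\le j\le qn$, then

$$
|Y_j-Y_n|=\Big|\frac{W_j-W_n}{w_j}-\Big(1-\frac{w_n}{w_j}\Big)Y_n\Big|\le\frac{|W_j-W_n|}{w_n}+(\rho_n-1)|Y_n|.
$$

By Doob's inequality and $E|Y_n|\le1$, the maximum of the right side over $j$ has mean at most $2(\rho_n^2-1)^{1/2}+\rho_n-1\le3(\rho_n^2-1)^{1/2}$. Hence (3.1) gives

$$
\limsup_{n\to\infty}E\max_{n\le j\le qn}g(Y_j)\le\mu+3(q^2-1)^{1/2}.\tag{3.3}
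$$

*Step 2: a sparse sequence.* Choose $t_k\to\infty$ such that, with $N_k=N(t_k)$ and $\tau_k=\tau(t_k)$,

$$
Eg(Y_{N_k})\to L\qquad\text{and}\qquad N_k/\tau_k\to\theta\quad\text{a.s.}
$$

Put $m_0=0$ and $m_k=[k\tau_k]$. By passing to a subsequence and renumbering, we may also assume

$$
\tau_k/k>m_{k-1},\qquad \|W_{m_{k-1}}\|_\infty<w_j/k\quad\text{for all }j\ge\tau_k/k.\tag{3.4}
$$

Indeed, once $t_{k-1}$ is chosen, $W_{m_{k-1}}$ is a fixed bounded random variable. Since $w_j\to\infty$, (3.4) holds as soon as $\tau_k$ is large enough.

*Step 3: the strong law.* Fix $s>0$ and $q>1$, and let $n_k=[s\tau_k]$. For all large $k$ we have $\tau_k/k\le n_k\le qn_k\le k\tau_k$. For these $k$ define

$$
R_k=\max_{n_k\le j\le qn_k}g(Y_j),\qquad R_k'=\max_{n_k\le j\le qn_k}g\Big(\frac{W_j-W_{m_{k-1}}}{w_j}\Big),
$$

and set $R_k=R'_k=0$ for the finitely many others. By (3.4), $|R_k-R_k'|\le1/k$, and $R_k'$ depends only on the $U_j$ with $m_{k-1}<j\le m_k$. These blocks are disjoint, so the $R_k'$ are independent. The strong law for $R_k'$ and (3.3) therefore give

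$$
\limsup_{r\to\infty}\frac1r\sum_{k=1}^rR_k\le\mu+3(q^2-1)^{1/2}\quad\text{a.s.}\tag{3.5}
$$

*Step 4: choosing the window.* Outside a single null set, $N_k/\tau_k\to\theta$ and (3.5) holds for all rational $s>0$ and $q>1$. Fix $\omega$ outside this set. Given a rational $q>1$, take a rational $s$ with $s<\theta(\omega)<qs$. Then $n_k\le N_k\le qn_k$ for all large $k$, and so $g(Y_{N_k})\le R_k$. Applying (3.5) and letting $q\downarrow1$, we obtain

$$
\limsup_{r\to\infty}\frac1r\sum_{k=1}^rg(Y_{N_k})\le\mu\quad\text{a.s.}\tag{3.6}
$$

These averages are bounded by $1$, and their expectations tend to $L$. Fatou's lemma now gives $L\le\mu$. ∎

*Proof of the Theorem.* Condition A implies $N(t)\to\infty$ in probability. Hence $\sigma_{N(t)}\to\sigma$ and $\varepsilon_{N(t)}\to0$ in probability, and (3.2) holds at $n=N(t)$ with probability tending to one. By Lemmas 1 and 2, $Y_{N(t)}\xrightarrow{L}N(0,1)$. Slutsky's theorem completes the proof. ∎

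**Remark 2.** Let $B$ be an event of positive probability, and define $L$ and $t_k$ using $E[g(Y_{N(t)})\mid B]$. Then (3.6) is obtained as before, and Fatou's lemma under $P(\cdot\mid B)$ gives $L\le\mu$. Thus the convergence in the Theorem also holds conditionally on $B$. The mixing property, from which the earlier proofs start, is here a by-product.
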